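\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MTL}{\mathrm{MTL}^2_\infty}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Sur}{\mathrm{Sur}}
\newcommand{\lb}{\,{:}\,}

\title{A short completeness proof for a two-dimensional\\
metric temporal logic with two added axiom schemas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baratella and Masini stated that a sequent of their two-dimensional metric
temporal logic either has a proof that cuts only right-hand formulas of
equality and extralogical axioms, or fails in a structure whose time flows are
all the nonnegative rationals with the shift $q\mapsto q+1$. For the axioms
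listed in the arXiv version of their paper this is false: an equality schema
and a surjectivity schema are missing. We add these two schemas, which any
calculus complete for those structures must prove, and give a short proof of
the theorem in which one Lindenbaum chain replaces the reduction tree.
Completeness for the class of all structures needs only the equality schema.
Partial cut-elimination needs neither.
\end{abstract}

\section{Introduction}

Metric temporal logics have operators that range over prescribed intervals of
time \cite{afh}. Two-dimensional temporal logics attach a whole internal flow
of time to each instant of an external flow \cite{fg}. The logic $\MTL$ of
Baratella and Masini \cite{bm2} has both features. It consists of two layers of
their infinitary logic of dense time \cite{bm1}, which in turn extends a
calculus of Montagna, Pinna and Tiezzi \cite{mpt}.

The main theorem of \cite{bm2}, Theorem~5.3, combines completeness with partial
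cut-elimination.\footnote{Numbering and all our comments refer to the arXiv
version of \cite{bm2}. We have not compared it with the full text of the
journal version.} Call a proof \emph{restricted} if each of its cut formulas
occurs on the right of an axiom other than the identity axiom. The theorem says
that every sequent has either a restricted proof or a countermodel all of whose
flows are $\mathbf Q=(\mathbb Q^+,<,0,q\mapsto q+1)$, and never both. The
purpose of this paper is to give a simpler proof.

The statement has to be corrected first, for two reasons. The equality axioms
listed in \cite{bm2} do not say that a propositional letter has the same truth
value at equal internal instants, although the countermodel built there relies
on this. Moreover, no axiom says that the shift function takes every value
above its least one, as it does in $\mathbf Q$. We call the missing schemas
$\Eq$ and $\Sur$. If either is left out, the theorem is false. Both are true
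over $\mathbf Q$, so adding them is the least extension of the calculus for
which the theorem can hold. With them we prove the theorem as it is worded, for
all sequents. We also prove completeness for the class of all structures
\cite[Corollary~5.2]{bm2} using $\Eq$ alone, and partial cut-elimination for
the calculus exactly as it is listed.

The only earlier argument for the theorem that we know is the one in
\cite{bm2}. It adapts the reduction tree of predicate logic
\cite[\S3.1]{girard}. The tree is infinitely branching, each node carries a
queue of formulas, each branch remembers which terms have been tried on which
formulas, and the axioms are listed with infinite repetitions. This machinery
has to ensure that every rule and every axiom is served along an infinite
branch. Both the tree and the verification of the countermodel are then treated
rule by rule, at each of the two levels. An isomorphism theorem quoted from
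earlier work supplies the passage to $\mathbf Q$.

We keep the term model of \cite{bm2} and simplify the rest in three ways.
First, we build no tree. We go once through the list of signed formulas and add
each one, with a witness if it needs one, unless the sequent would acquire a
restricted proof. Closure under the axioms and under all instances of universal
formulas follows from maximality, so nothing has to be scheduled. Second, we
observe that all logical rules at both levels are instances of two schemas. As
a result the verification of the countermodel has just two non-atomic cases.
Third, we reach $\mathbf Q$ by applying Cantor's theorem on dense orders to a
single interval. That theorem is the only result we import.

The tools are classical. The chain is that of Lindenbaum and Henkin
\cite{henkin}, and its union is a Hintikka set. Signed formulas, a uniform
notation for rules and the use of cut-free unprovability as a notion of
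consistency are found in Smullyan \cite{smullyan}. Keeping all stages finite in
order to handle infinite disjunctions is the method of the model existence
theorem for $L_{\omega_1\omega}$ \cite{keisler}. For rules presented by sets of
clauses see Zach \cite{zach}, and for semantic proofs that cuts can be confined
to formulas of the axioms see Avron and Zamansky \cite{az}. De~Brecht
\cite{debrecht} recently gave a Baire category proof of completeness for
countable geometric theories, in a calculus with unrestricted cut. Our
contribution is the application of the classical method to $\MTL$, together
with the two corrections.

Sections~\ref{sinsem} and~\ref{cal} present the logic and its calculus.
Section~\ref{compl} contains the proof of the theorem. Section~\ref{without}
gives the counterexamples and treats the calculus without the added schemas.

\section{Syntax and semantics}\label{sinsem}

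The language and the structures are those of \cite{bm2}. Our notation is chosen
so that the two levels can be handled together.

\subsection{Syntax}

\emph{Internal terms} $s,t,u$ are built from a countably infinite set of
variables $x,y,z,\dots$, a constant $c$ and a unary function symbol $f$. The
\emph{internal relational formulas} are the first order formulas with equality
in the language $\{f,<,c\}$, together with the formulas
$\bigvee_{n\in\omega}(t<f^n(c))$ and
$\forall x\bigvee_{n\in\omega}(x<f^n(c))$. \emph{External} terms $S,T$ and
external relational formulas are defined in the same way from $X,Y,Z,\dots$,
$C$ and $F$. We write $s\le t$ for $s<t\lor s=t$, and we rename bound variables
when a substitution requires it.

An \emph{interval} $I$ is one of $[m,n]$, $]m,n]$, $[m,n[$, $]m,n[$,
$[m,\infty[$, $]m,\infty[$, where $m<n$ are natural numbers. \emph{Internal
temporal formulas} are built from countably many letters $p$ by means of
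$\neg,\land,\lor,\to$ and the operators $\Box_I$. \emph{External temporal
formulas} are built by the same operations from the expressions $t\lb\eta$,
where $\eta$ is an internal temporal formula.

A \emph{formula} is an external relational formula or an expression
$T\lb\beta$, where $\beta$ is an internal relational formula or an external
temporal formula. The \emph{atomic} formulas are
\[
S<T,\qquad S=T,\qquad T\lb s<t,\qquad T\lb s=t,\qquad T\lb t\lb p .
\]
There are countably many formulas, and each contains finitely many variables. A
\emph{sequent} $\Gamma\vdash\Delta$ is a pair of finite lists of formulas.

A \emph{prefix} $\pi$ is either empty or of the form ``$T\lb$''. We adopt the
following convention.
\begin{quote}
Terms and formulas written after a nonempty prefix are internal. After the
empty prefix they are external, and $s,t,x,f,c$ then stand for $S,T,X,F,C$.
\end{quote}
Every non-atomic formula can thus be written in exactly one way as $\pi\rho$,
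with $\rho$ relational, or as $\pi\,t\lb\alpha$, with $\alpha$ a temporal
formula whose main operator is a connective or a box.

For an interval $I$ with endpoints $m$ and $n$, the set $G_I(t,s)$ of
\emph{guards} consists of $f^m(t)\le s$ and $s\le f^n(t)$. At an open end $\le$
is replaced by $<$, and the second guard is omitted if $n=\infty$.

\subsection{Semantics}

A \emph{flow} is a tuple $(M,<,0,g)$, where $<$ is a dense linear order on $M$
with least element $0$, the function $g\colon M\to M$ is strictly increasing,
$a<g(a)$ for all $a$, and every point lies below some $g^n(0)$. A
\emph{pre-structure} consists of a flow $\mathbf M$ and a flow $\mathbf N_a$
for each $a\in M$. A \emph{structure} $\mathcal M$ based on it has in addition
an assignment $\sigma$ of the external variables in $M$ and, for each $a\in M$,
an assignment $\sigma_a$ of the internal variables in $N_a$ and sets
$p^{\mathbf N_a}\subseteq N_a$.

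We write $\mathbb Q^+$ for the nonnegative rationals, $\mathbf Q$ for the flow
$(\mathbb Q^+,<,0,q\mapsto q+1)$, and $\mathbf Q^2$ for the pre-structure in
which $\mathbf M$ and all the $\mathbf N_a$ are $\mathbf Q$.

Temporal formulas are evaluated at points. A letter $p$ holds at $b\in N_a$ if
$b\in p^{\mathbf N_a}$. The expression $t\lb\eta$ holds at $a\in M$ if $\eta$
holds at the value of $t$ in $(\mathbf N_a,\sigma_a)$. The connectives are
classical. At either level, $\Box_I\alpha$ holds at $b$ if $\alpha$ holds at
every point $d$ of the same flow that satisfies the guards $G_I(b,d)$.

The empty prefix \emph{designates} $(\mathbf M,\sigma)$. The prefix ``$T\lb$''
designates $(\mathbf N_a,\sigma_a)$, where $a$ is the value of $T$. A formula
$\pi\rho$ is \emph{true} in $\mathcal M$ if $\rho$ is true in the flow and
assignment designated by $\pi$. A formula $\pi\,t\lb\alpha$ is true if $\alpha$
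holds at the value that $t$ has there. A sequent $\Gamma\vdash\Delta$ is
\emph{false} in $\mathcal M$ if all formulas in $\Gamma$ are true and all those
in $\Delta$ are false. Otherwise it is true. It is \emph{valid} if it is true
in every structure.

\section{Sequent calculus}\label{cal}

A \emph{signed formula} is an expression $+A$ or $-A$, where $A$ is a formula.
A structure \emph{realizes} $+A$ if $A$ is true in it, and $-A$ if $A$ is
false. We write $\overline\varphi$ for $\varphi$ with its sign reversed, and
$\overline K$ for $\{\overline\psi:\psi\in K\}$.

The calculus has weakening, exchange and contraction. We may therefore identify
$\Gamma\vdash\Delta$ with the finite set
\[
P=\{+A:A\in\Gamma\}\cup\{-B:B\in\Delta\}.
\]
The sequent is false in a structure exactly when the structure realizes all
members of $P$. We use commas for unions of such sets.

\subsection*{Axioms for equality}

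For all prefixes and terms, all atomic relational $\rho$ and all atomic
formulas $S\lb\theta$, we have
\[
\vdash\pi(s=s);\qquad
\pi(s=t),\ \pi\rho[s/z]\vdash\pi\rho[t/z];\qquad
S=T,\ S\lb\theta\vdash T\lb\theta .
\]
We call the last one the \emph{transfer} axiom.\footnote{One can also read
\cite{bm2} as allowing any $t\lb\eta$ in place of $\theta$. All our proofs
apply unchanged to that reading.}

\subsection*{Extralogical axioms}

For all prefixes and terms, with $z$ not occurring in $s$ or $t$, we have
\begin{gather*}
\pi(s<s)\vdash{};\qquad \pi(s<t),\ \pi(t<u)\vdash\pi(s<u);\\
\vdash\pi(s<t),\ \pi(s=t),\ \pi(t<s);\qquad \vdash\pi(c<s),\ \pi(c=s);\\
\vdash\pi(s<f(s));\qquad \pi(s<t)\vdash\pi(f(s)<f(t));\\
\pi(s<t)\vdash\pi\exists z(s<z\land z<t);\qquad
\vdash\pi\textstyle\bigvee_{n\in\omega}(s<f^n(c)).
\end{gather*}

\subsection*{Identity axiom and cut rule}

The axiom \emph{id} is $A\vdash A$. The cut rule infers $P$ from $P,-A$ and
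$P,+A$.

\subsection*{Logical rules}

Of the two signed versions of a non-atomic formula, exactly one appears in the
left column of the following table. We call it a \emph{head}. The right column
attaches to it a family of finite sets, its \emph{clauses}. Here $\lambda$
stands for $\pi$ before a relational formula and for ``$\pi\,t\lb$'' before a
temporal one. Row~4 covers binary and infinite disjunctions.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|l|ll}
 &\text{head}&\text{clauses}&\\ \hline
1&+\lambda\neg\alpha&\{-\lambda\alpha\}&\\
2&+\lambda(\alpha\to\beta)&\{-\lambda\alpha,\ +\lambda\beta\}&\\
3&+\lambda(\alpha\land\beta)&\{+\lambda\alpha\}\text{ and }\{+\lambda\beta\}&\\
4&-\lambda\bigvee_i\alpha_i&\{-\lambda\alpha_i\}&\text{for each }i\\
5&+\pi\forall x\rho&\{+\pi\rho[s/x]\}&\text{for each term }s\\
6&-\pi\exists x\rho&\{-\pi\rho[s/x]\}&\text{for each term }s\\
7&+\pi\,t\lb\Box_I\alpha&
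\{-\pi\gamma:\gamma\in G_I(t,s)\}\cup\{+\pi\,s\lb\alpha\}&
\text{for each term }s
\end{array}
\]
Each head $\varphi$ has two rules. In the first, $K$ is any one clause of
$\varphi$.
\[
\frac{P,\psi\quad\text{for all }\psi\in K}{P,\varphi}\ \ (\mathrm{R1})
\qquad\qquad
\frac{P,\overline K\quad\text{for all clauses $K$ of }\varphi}
     {P,\overline\varphi}\ \ (\mathrm{R2})
\]
In rows 5--7, rule (R2) keeps only one of its premises, in which $s$ is a
variable not free in the conclusion (the \emph{eigenvariable}).

These are the rules of \cite{bm2}. Rows 1--6 give the usual left and right
rules for connectives and quantifiers, with shared contexts. Row~7 gives the
temporal rules. For example, with a nonempty prefix and $I=[m,n]$ it gives
\[
\frac{\Gamma\vdash T\lb f^m(t)\le s,\Delta\qquad
      \Gamma\vdash T\lb s\le f^n(t),\Delta\qquad
      \Gamma,T\lb s\lb\eta\vdash\Delta}
     {\Gamma,T\lb t\lb\Box_{[m,n]}\eta\vdash\Delta}
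\]
and
\[
\frac{\Gamma,\ T\lb f^m(t)\le x,\ T\lb x\le f^n(t)\vdash T\lb x\lb\eta,\Delta}
     {\Gamma\vdash T\lb t\lb\Box_{[m,n]}\eta,\Delta}.
\]
Proofs are well-founded trees. This completes the description of $\MTL$.

\subsection*{The two added schemas}

For all prefixes, terms and letters, with $z$ not occurring in $s$, they are
\begin{align*}
&T\lb s=t,\ T\lb s\lb p\vdash T\lb t\lb p, \tag{$\Eq$}\\
&\pi(f(c)<s)\vdash\pi\exists z(f(z)=s). \tag{$\Sur$}
\end{align*}
In $\MTL$ and in its extensions by these schemas, a proof is \emph{restricted}
if each cut formula occurs on the right of some axiom of the calculus other
than \emph{id}.

\subsection*{Soundness}

Call a structure \emph{named} if every point of $M$ is the value of a term
under $\sigma$, and every point of each $N_a$ is the value of a term under
$\sigma_a$.

\begin{lemma}\label{table}
If a structure realizes a head $\varphi$, then it realizes some member of each
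clause of $\varphi$. The converse holds in rows 1--4, and it holds in all rows
if the structure is named.
\end{lemma}

\begin{proof}
Rows 1--4 restate the truth tables. In rows 5--7, $\varphi$ says that a certain
condition holds at every point of the flow designated by $\pi$. The clause for
$s$ has a realized member exactly when that condition holds at the value of
$s$.
\end{proof}

\begin{lemma}\label{sound}
Every sequent provable in $\MTL+\Eq$ is valid. Every sequent provable in
$\MTL+\Eq+\Sur$ is true in all structures based on $\mathbf Q^2$.
\end{lemma}

\begin{proof}
The axioms are true in the structures concerned. Suppose that the conclusion of
a rule is false in $\mathcal M$. For cut and the structural rules, some premise
is clearly false in $\mathcal M$. By Lemma~\ref{table} the same holds for (R1),
and for (R2) in rows 1--4. For (R2) in rows 5--7, the flow designated by $\pi$
has a point at which the condition expressed by $\varphi$ fails. Give this
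value to the eigenvariable in the assignment designated by $\pi$. The formulas
of the conclusion keep their truth values, so the premise is false in the new
structure, which has the same pre-structure. The lemma follows by induction on
proofs.
\end{proof}

\section{Saturation and completeness}\label{compl}

\subsection{The saturated set}

We work in $\MTL$, with or without the added schemas. A finite set of signed
formulas is \emph{consistent} if it has no restricted proof. By weakening,
subsets of consistent sets are consistent.

\begin{lemma}\label{sat}
Every consistent set $P_0$ is contained in a set $H$ of signed formulas with
the following properties.
\begin{itemize}
\item[\rm(H0)] $H$ never contains both $+A$ and $-A$.
\item[\rm(H1)] If $\varphi$ is a head and $\varphi\in H$, then every clause of
$\varphi$ meets $H$.
\item[\rm(H2)] If $\varphi$ is a head and $\overline\varphi\in H$, then
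$\overline K\subseteq H$ for some clause $K$ of $\varphi$.
\item[\rm(H3)] If $B_1,\dots,B_k\vdash D_1,\dots,D_m$ is an axiom other than
id and all $+B_i$ are in $H$, then some $+D_j$ is in $H$.
\end{itemize}
\end{lemma}

\begin{proof}
List the signed formulas as $\psi_0,\psi_1,\dots$. We define finite consistent
sets $P_0\subseteq P_1\subseteq\cdots$. If $P_n,\psi_n$ is inconsistent, let
$P_{n+1}=P_n$. Otherwise add $\psi_n$ to $P_n$ and, if
$\psi_n=\overline\varphi$ for a head $\varphi$, add also $\overline K$ for a
clause $K$ of $\varphi$ that keeps the set consistent. There is such a $K$, for
otherwise (R2) would give a restricted proof of $P_n,\psi_n$. (An eigenvariable
is available because this set is finite.) Let $H=\bigcup_nP_n$.

Every finite subset of $H$ is consistent, which gives (H0). If $\psi_n\in H$,
then $P_n,\psi_n$ is such a subset, so step $n$ gives (H2). If $\psi_n\notin H$,
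then $P_n,\psi_n$ is inconsistent. Hence
\begin{equation}\label{max}
\psi\notin H\quad\Longrightarrow\quad
P_r,\psi\ \text{ is inconsistent for all large }r .
\end{equation}

Suppose that a head $\varphi\in H$ has a clause $K$ disjoint from $H$. Since
$K$ is finite, \eqref{max} gives an $r$ such that $\varphi\in P_r$ and
$P_r,\psi$ is inconsistent for all $\psi\in K$. Then $P_r$ is inconsistent by
(R1), a contradiction. This proves (H1).

Suppose that (H3) fails for some axiom. In the same way we get an $r$ such that
$P_r$ contains all $+B_i$ and each $P_r,+D_j$ is inconsistent. The set
$P_r,-D_1,\dots,-D_m$ is a weakening of the axiom. Cutting $D_1,\dots,D_m$ in
turn gives a restricted proof of $P_r$, again a contradiction.
\end{proof}

\subsection{Completeness}\label{model}

Fix $H$ as in Lemma~\ref{sat}. For each prefix $\pi$, define two relations on
the terms of its level:
\[
s\approx_\pi t\iff+\pi(s=t)\in H,\qquad
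s\prec_\pi t\iff+\pi(s<t)\in H .
\]

\begin{lemma}\label{flow}
The relation $\approx_\pi$ is an equivalence relation compatible with
$\prec_\pi$ and $f$. The quotient $\mathbf W_\pi$ of the set of terms, with the
order, constant and function induced by $\prec_\pi$, $c$ and $f$, is a
countable flow.
\end{lemma}

\begin{proof}
By (H3), the two relations obey every axiom that consists of atomic relational
formulas with prefix $\pi$. Thus $\approx_\pi$ is reflexive. Symmetry,
transitivity and compatibility follow from the second equality axiom, taking
for $\rho$ the formulas $z=s$, $u=z$, $z<u$, $u<z$ and $f(s)=f(z)$, with $z$
new. By the first six extralogical axioms, the quotient is a linear order with
least element $[c]$, on which $f$ is strictly increasing and moves every point
upwards.

If $s\prec_\pi t$, then $+\pi\exists z(s<z\land z<t)\in H$ by (H3). Now (H2)
and (H1) give a term $u$ with $s\prec_\pi u\prec_\pi t$, so the order is dense.
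Likewise $+\pi\bigvee_n(s<f^n(c))\in H$ by (H3), and (H2) gives an $n$ with
$s\prec_\pi f^n(c)$.
\end{proof}

For the rest of this section we assume that the calculus contains $\Eq$. We
define a structure $\mathcal M$. Its external flow $\mathbf M$ is
$\mathbf W_\pi$ for the empty prefix, and $\sigma(X)=[X]$. For each class
$a\in M$ choose a term $T_a\in a$ and let
\[
\mathbf N_a=\mathbf W_{T_a:}\,,\qquad \sigma_a(x)=[x],\qquad
p^{\mathbf N_a}=\{[t]:+T_a\lb t\lb p\in H\}.
\]
In each flow the value of a term is its own class, so $\mathcal M$ is named.
For atomic $A$ we have
\begin{equation}\label{atoms}
A\text{ is true in }\mathcal M\iff+A\in H .
\end{equation}
Indeed, for relational atoms with the empty prefix or a prefix ``$T_a\lb$''
this is the definition of the quotients. For $T_a\lb t\lb p$ it follows from
(H3) applied to $\Eq$. Finally, replacing $T_a$ by another $T\in a$ changes
neither side of \eqref{atoms}: the two terms have the same value, and (H3)
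applies to the transfer axiom in both directions.

\begin{theorem}\label{truth}
If the calculus contains $\Eq$, then $\mathcal M$ realizes every member of $H$.
\end{theorem}

\begin{proof}
We use induction on the number of connectives, quantifiers and boxes, counting
$\bigvee$ once and each box twice. A guard has at most one connective, so all
members of the clauses of a head are smaller than the head.

The atomic case follows from \eqref{atoms} and (H0). Let $\varphi$ be a head.
If $\varphi\in H$, then by (H1) and the induction hypothesis each clause of
$\varphi$ has a realized member. Since $\mathcal M$ is named, it realizes
$\varphi$ by Lemma~\ref{table}. If $\overline\varphi\in H$, then by (H2) and
the induction hypothesis some clause of $\varphi$ has no realized member. So
$\mathcal M$ realizes $\overline\varphi$ by Lemma~\ref{table}.
\end{proof}

\begin{corollary}[Completeness]\label{completeness}
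Every valid sequent has a restricted proof in $\MTL+\Eq$.
\end{corollary}

\begin{proof}
A sequent with no restricted proof is a consistent set $P_0$. By
Lemma~\ref{sat} and Theorem~\ref{truth}, it is false in $\mathcal M$.
\end{proof}

It remains to pass to the rationals. We use the familiar device of defining a
conjugacy on one fundamental interval and extending it by iteration.

\begin{lemma}\label{iso}
Let $(M,<,0,g)$ be a countable flow in which every point above $g(0)$ is a
value of $g$. Then it is isomorphic to $\mathbf Q$.
\end{lemma}

\begin{proof}
The intervals $J_n=[g^n(0),g^{n+1}(0)[$ partition $M$ in increasing order.
Since $g$ is strictly increasing, $a\in J_n$ if and only if $g(a)\in J_{n+1}$.
By the hypothesis, $g$ therefore maps $J_n$ isomorphically onto $J_{n+1}$.

Cantor's theorem says that any two nonempty countable dense linear orders
without endpoints are isomorphic. Applying it to $J_0\setminus\{0\}$ and
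sending $0$ to $0$, we get an order isomorphism $h$ from $J_0$ onto
$\mathbb Q\cap[0,1[$. Extend it by
\[
h(g^n(a))=h(a)+n\qquad(a\in J_0,\ n\in\omega).
\]
Then $h$ is an order isomorphism from $M$ onto $\mathbb Q^+$, and
$h(g(b))=h(b)+1$ for all $b\in M$.
\end{proof}

\begin{theorem}\label{main}
Every sequent $\Gamma\vdash\Delta$ satisfies exactly one of the following
conditions.
\begin{enumerate}
\item[\rm(1)] It has a proof in $\MTL+\Eq+\Sur$ in which every cut formula
occurs on the right of an axiom other than id.
\item[\rm(2)] It is false in some structure based on $\mathbf Q^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{sound}, the two conditions exclude each other. If (1) fails,
apply Lemma~\ref{sat} to the sequent. By Theorem~\ref{truth}, the sequent is
false in the resulting structure $\mathcal M$. Whenever $f(c)\prec_\pi s$,
property (H3) applied to $\Sur$, followed by (H2), gives a term $u$ with
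$f(u)\approx_\pi s$. By Lemma~\ref{iso}, every flow of $\mathcal M$ is
therefore isomorphic to $\mathbf Q$. Transport the assignments, the sets
$p^{\mathbf N_a}$ and the indices $a$ along these isomorphisms. This preserves
truth and gives (2).
\end{proof}

\begin{remark}\label{cuts}
The schema $\Eq$ brings no new cut formulas, because $T\lb t\lb p$ already
occurs on the right of a transfer axiom. The schema $\Sur$ brings the formulas
$\pi\exists z(f(z)=s)$. They can be avoided by stating $\Sur$ as a rule, in the
manner of Negri \cite{negri}:
\[
\frac{P,\ +\pi(f(c)<s),\ +\pi(f(z)=s)}{P,\ +\pi(f(c)<s)}
\qquad(z\text{ not free in the conclusion}).
\]
This rule is sound over $\mathbf Q^2$, as one sees by giving $z$ the value of
$s$ minus $1$. In Lemma~\ref{sat}, when $\psi_n=+\pi(f(c)<s)$ is added, the
rule allows us to add $+\pi(f(z)=s)$ as well, with $z$ new. This supplies the
term $u$ in the last proof. So for this form of the calculus
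Theorem~\ref{main} holds with exactly the cut formulas allowed in \cite{bm2}.
\end{remark}

\section{The calculus without the added schemas}\label{without}

This section is not used in the proof of Theorem~\ref{main}. It shows that
neither schema can be omitted, and that partial cut-elimination survives
without them.

\begin{proposition}\label{nosur}
Let $\alpha$ be $c\lb p$. The sequent
\[
\vdash C\lb\bigl(\Box_{[0,1[}\Box_{[0,1[}\alpha\to\Box_{[0,2[}\alpha\bigr)
\]
is true in all structures based on $\mathbf Q^2$, but it is not provable in
$\MTL+\Eq$.
\end{proposition}

\begin{proof}
If $q\in[0,2[$, then $d=q/2$ lies in $[0,1[$ and $q$ lies in $[d,d+1[$. This
proves the first claim. For the second, take the external flow
$(\mathbb Q^+,<,0,g)$ with
\[
g(q)=q+1\quad\text{if }q<1,\qquad g(q)=q+2\quad\text{if }q\ge1 .
\]
Let every $\mathbf N_a$ be $\mathbf Q$. Let $p^{\mathbf N_a}$ be $\mathbb Q^+$
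for $a<2$ and empty otherwise, so that $\alpha$ holds exactly at the points
below $2$. Starting from $0$, the two nested boxes reach only such points. But
$g^2(0)=3$, so $\Box_{[0,2[}\alpha$ fails at $0$. The sequent is therefore not
valid, and Lemma~\ref{sound} applies.
\end{proof}

In this flow the point $2$ lies above $g(0)$ and is not a value of $g$, so the
flow is not isomorphic to $\mathbf Q$. This locates the gap in
\cite[\S5.2]{bm2}, where it is quoted from earlier work that every countable
flow is isomorphic to $\mathbf Q$.

To deal with $\Eq$ we relax the semantics. A \emph{loose structure} is defined
like a structure, except that each $\mathbf N_a=(N_a,<,0,g)$ is only required
to have a flow as its quotient by a given equivalence relation $\approx_a$,
compatible with $<$ and $g$. The internal equality symbol, also inside guards,
is interpreted by $\approx_a$. The sets $p^{\mathbf N_a}$ are arbitrary subsets
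of $N_a$.

\begin{proposition}\label{loose}
\begin{enumerate}
\item[\rm(1)] Every sequent provable in $\MTL$ has a restricted proof in
$\MTL$.
\item[\rm(2)] The valid sequent
$C\lb x=y,\ C\lb x\lb p\vdash C\lb y\lb p$ is not provable in $\MTL+\Sur$.
\end{enumerate}
\end{proposition}

\begin{proof}
The axioms of $\MTL$ are true in loose structures. Neither Lemma~\ref{table}
nor the treatment of the rules in Lemma~\ref{sound} depends on how equality is
interpreted. Hence $\MTL$ is sound for loose structures, and $\MTL+\Sur$ is
sound for those in which $\mathbf M$ and the quotients of all the $\mathbf N_a$
are isomorphic to $\mathbf Q$.

(1) Given a sequent with no restricted proof, take $H$ from Lemma~\ref{sat} and
define $\mathcal M$ as in Section~\ref{model}, but without forming the internal
quotients. Thus $N_a$ is the set of internal terms, with the relations
$\prec_\pi$ and $\approx_\pi$ of the prefix ``$T_a\lb$'', with $\sigma_a(x)=x$
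and $p^{\mathbf N_a}=\{t:+T_a\lb t\lb p\in H\}$. By Lemma~\ref{flow} this is a
named loose structure. The only use of $\Eq$ was to prove \eqref{atoms} for
$T_a\lb t\lb p$, which now holds by definition. So the proof of
Theorem~\ref{truth} shows that the sequent is false in a loose structure. By
soundness it has no proof at all.

(2) Let $\mathbf M=\mathbf Q$ and $N_a=\mathbb Q^+\times\{0,1\}$. Define $<$
and $\approx_a$ by comparing first coordinates, interpret $c$ by $(0,0)$, and
let $g(q,i)=(q+1,i)$. Put $p^{\mathbf N_a}=\mathbb Q^+\times\{0\}$,
$\sigma_a(x)=(0,0)$ and $\sigma_a(y)=(0,1)$. The sequent is false in this loose
structure.
\end{proof}

\section{Final remarks}

Lemma~\ref{sat} uses no property of time. It needs only that there are
countably many formulas, that clauses and axioms are finite, and that a new
variable is always available. The order axioms enter afterwards, in
Lemma~\ref{flow}, and the two levels are linked only through the transfer axiom
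in the proof of \eqref{atoms}. This is why the second dimension adds so little
to the argument.

The reduction tree has one feature that our argument lacks: it describes a
search for a proof. Our chain asks at each step whether a restricted proof
exists, so it gives no search procedure. In particular it does not bear on the
question of decidability raised in \cite{bm2}.

\begin{thebibliography}{99}

\bibitem{afh} R.~Alur, T.~Feder and T.~A.~Henzinger, The benefits of relaxing
punctuality, \emph{J. ACM} 43 (1996), 116--146.

\bibitem{az} A.~Avron and A.~Zamansky, Canonical calculi with $(n,k)$-ary
quantifiers, \emph{Log. Methods Comput. Sci.} 4 (2008); arXiv:0806.0081.

\bibitem{bm1} S.~Baratella and A.~Masini, An infinitary variant of metric
temporal logic over dense time domains, \emph{Math. Log. Quart.} 50 (2004),
249--257.

\bibitem{bm2} S.~Baratella and A.~Masini, A two-dimensional metric temporal
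logic, arXiv:1903.05894 (2019). Journal version: \emph{Math. Log. Quart.} 66
(2020), 7--19.

\bibitem{debrecht} M.~de~Brecht, On the completeness of the countable fragment
of geometric logic, arXiv:2607.22125 (2026).

\bibitem{fg} M.~Finger and D.~M.~Gabbay, Adding a temporal dimension to a logic
system, \emph{J. Logic Lang. Inform.} 1 (1992), 203--233.

\bibitem{girard} J.-Y.~Girard, \emph{Proof Theory and Logical Complexity},
Vol.~I, Bibliopolis, 1987.

\bibitem{henkin} L.~Henkin, The completeness of the first-order functional
calculus, \emph{J. Symbolic Logic} 14 (1949), 159--166.

\bibitem{keisler} H.~J.~Keisler, \emph{Model Theory for Infinitary Logic},
North-Holland, 1971.

\bibitem{mpt} F.~Montagna, G.~M.~Pinna and E.~B.~P.~Tiezzi, A cut-free proof
system for bounded metric temporal logic over a dense time domain,
\emph{Math. Log. Quart.} 46 (2000), 171--182.

\bibitem{negri} S.~Negri, Contraction-free sequent calculi for geometric
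theories with an application to Barr's theorem, \emph{Arch. Math. Logic} 42
(2003), 389--401.

\bibitem{smullyan} R.~M.~Smullyan, \emph{First-Order Logic}, Springer, 1968.

\bibitem{zach} R.~Zach, Cut elimination and normalization for generalized
single and multi-conclusion sequent and natural deduction calculi,
arXiv:2001.00662 (2020).

\end{thebibliography}

\end{document}
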